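\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill\ensuremath{\square}}

\begin{document}

\title{A Small-Ball View on Bayes-Optimal Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a classifier is fooled by tiny perturbations, the fault may lie with
the data or with the learning method. To tell these apart, Richardson and
Weiss modeled each class as a mixture of factor analyzers and showed that,
as the noise vanishes, the Bayes-Optimal classifier is robust up to half the
distance between the classes. We prove their theorem in a few lines, by
bounding the likelihood of the correct class from below by the contribution
of one small ball. The proof evaluates no integral or determinant, passes to
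no limiting classifier, and needs no separate step for mixtures. It also
removes the hypothesis of equal singular values, together with two
assumptions on mixture components that the original proof adds to the
statement. The same lines give a guarantee at positive noise that does not
involve the ambient dimension.
\end{abstract}

\noindent{\bf Keywords:} Adversarial Robustness, Bayes Classifier, Factor
Analyzers, Gaussian Mixtures

\section{Introduction}

An accurate image classifier can often be made to change its answer by a
perturbation too small to see \citep{szegedy}. There are two natural places
to look for the cause. The data may force every highly accurate classifier
to be fragile, or training may have missed a classifier that is both
accurate and robust.

\citet{rw} separated these possibilities by building image datasets whose
class distributions are known. Each class is a Mixture of Factor Analyzers
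(MFA), so its samples lie near a finite union of affine subspaces. Their
main theorem (their Theorem~2) says that if the subspaces of the two classes
are at distance $d$ and share a small noise level, then the Bayes-Optimal
classifier withstands perturbations up to $d/2$. This is what allows them to
blame the learning method when a network trained on such data is vulnerable.

Their proof computes the likelihood of one factor analyzer, takes a limit of
the resulting decision rule, and reaches mixtures under further assumptions.
In this paper we show that {\em the likelihood does not have to be computed}.
A sample is a clean point plus noise. After an attack shorter than $d/2$, a
whole ball around that clean point is still closer than all of the other
class. This ball has a fixed positive mass, while the advantage of being
closer grows without bound as the noise vanishes.

Section~\ref{sec:setting} gives the model and states the results.
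Section~\ref{sec:why} compares the two proofs, and
section~\ref{sec:related} describes the earlier ideas on which ours rests.
The entire proof of the main theorem is appendix~\ref{apx:main}.

\section{A Simple Setting for Proving Adversarial Robustness}
\label{sec:setting}

\subsection{Classes as clean points plus noise}

Two equally likely classes have densities $p_1,p_2$ on $\R^n$, and the
Bayes-Optimal classifier picks the class with the larger density. Norms are
Euclidean, and $B(u,\eps)$ is the closed ball of radius $\eps$ around $u$.
We call a sample $x$ of class~1 {\em $r$-robust} if
\[
p_1(y)>p_2(y)\qquad\text{for all } y\in B(x,r),
\]
and likewise for class~2 with the indices exchanged. Such a sample is
classified correctly, and no perturbation of norm at most $r$ changes the
prediction, however ties are broken.

An MFA \citep{gh} is a finite mixture, with positive weights, of Gaussians
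$N(\mu_i,A_iA_i^T+\sigma^2I)$. To sample from it, draw a component $i$ and
independent standard normal vectors $z,g$, and output
\[
x=u+\sigma g,\qquad u=\mu_i+A_iz .
\]
We call $u$ the {\em clean point}. In class $c$ its distribution $\nu_c$
does not depend on $\sigma$, and it lies in the union $S_c$ of that class's
subspaces $\mu_i+\operatorname{range}(A_i)$. Since $u$ and $g$ are
independent,
\begin{equation}
\label{eq:average}
p_c(y)=\int \phi(\|y-v\|)\,d\nu_c(v),\qquad
\phi(t)=(2\pi\sigma^2)^{-n/2}e^{-t^2/(2\sigma^2)} .
\end{equation}

\subsection{Robust and vulnerable optimal classifiers}

We state three theorems and prove them in the appendix. The first is the
main theorem of \citet{rw}, without their requirement that all $A_i$ have
the same singular values. Its proof does not use the other two.

\medskip\noindent
{\bf Theorem 1: \emph{Symmetric} MFA.} Let $p_1,p_2$ be MFAs with a common
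noise level $\sigma$ and with fixed weights, means and matrices $A_i$. Let
\[
d=\operatorname{dist}(S_1,S_2)
 =\min_{i,j,z_1,z_2}\|\mu_i+A_iz_1-\mu_j-A_jz_2\| ,
\]
where $i$ runs over the components of class~1 and $j$ over those of class~2.
For every $0\le r<d/2$, a sample of either class is $r$-robust with
probability tending to $1$ as $\sigma\to0$.
\medskip

The original statement speaks of ``almost all points'' and of perturbations
smaller than $d/2$. The radius $r<d/2$ has to be fixed before $\sigma\to0$,
as it is here. Indeed, for two spherical Gaussians the boundary bisects the
segment between the means. At every noise level, half of the samples are
displaced towards the other mean, and these lie at distance less than $d/2$
from the wrong side.

How small must the noise be, and does the answer depend on $n$? The proof of
Theorem~1 gives an explicit condition, and it applies to any clean
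distributions.

\medskip\noindent
{\bf Theorem 2: \emph{Symmetric} noise.} Let $\nu_1,\nu_2$ be probability
distributions on $\R^n$ with supports $S_1,S_2$, and define $p_1,p_2$
by~\eqref{eq:average}. Let $P$ be the orthogonal projection onto the span of
all differences of points of $S_1\cup S_2$. Let $u\in S_1$, $g\in\R^n$,
$D=\operatorname{dist}(u,S_2)$ and $0<\eps\le D/4$. If
\[
\sigma\|Pg\|\le\eps
\qquad\text{and}\qquad
e^{-D\eps/(2\sigma^2)}<\nu_1(B(u,\eps)),
\]
then the class~1 sample $u+\sigma g$ is $(D/2-2\eps)$-robust.
\medskip

The ambient dimension does not appear. For MFAs with $K$ components in
total, each of latent dimension at most $k$, the rank of $P$ is less than
$K(k+1)$. For two spherical Gaussians whose means are $d$ apart, $P$ has
rank one and the second condition always holds. A sample is then
$(d/2-2\eps)$-robust with probability at least
$1-2e^{-\eps^2/(2\sigma^2)}$ {\em in every dimension}, which recovers
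Theorem~1 of \citet{rw}.

The picture reverses when one class is much thinner than the other. For
completeness we give a precise version of the corresponding Lemma~1 and
Theorem~3 of \citet{rw}, making explicit what stays fixed in the limit.

\medskip\noindent
{\bf Theorem 3: \emph{Asymmetric} GMM.} Fix $n$, and let $p_1,p_2$ be
Gaussian mixture densities that depend on a parameter $\sigma\to0$. Suppose
that the number of components of $p_1$, their means and their covariances
stay bounded, and that each of these components has variance at most
$\sigma^2$ in some direction. Suppose that $p_2\ge\alpha q$ for a fixed
$\alpha>0$ and a fixed full-rank Gaussian density $q$. Then for every $r>0$,
with probability tending to $1$, a sample of class~1 is within distance $r$
of a point where $p_2>p_1$. If $p_2$ does not depend on $\sigma$, then with
probability tending to $1$ the sample is also classified correctly, and
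hence is within distance $r$ of the decision boundary.

\section{Comparison: Why is the Proof Shorter?}
\label{sec:why}

The argument of \citet[appendix~A.2]{rw} starts with one factor analyzer per
class and has five steps.
\begin{enumerate}
\itemsep0pt
\item A Gaussian integral over $z$ expresses the log likelihood through a
regularized least-squares problem and a log determinant.
\item The determinants cancel because the singular values agree.
\item The decision rule is replaced by its limit as $\sigma\to0$, the
nearest-subspace rule.
\item The triangle inequality shows that the limiting rule is robust.
\item Mixtures are reduced to this case by assuming that, within each class,
one component carries all the posterior weight at each point, and that no
perturbation smaller than $d/2$ changes that component.
\end{enumerate}

We keep the triangle inequality and replace the other four steps by the
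single line~\eqref{eq:chain}. An upper bound on one density and a lower
bound on the other are enough, so steps~1 and~2 disappear. Both bounds hold
at positive $\sigma$ and on the whole attack ball, so step~3 disappears as
well, along with the need to transfer robustness back from the limit.
Finally, \eqref{eq:average} has the same form for one component as for many,
so step~5 has nothing left to do.

Removing step~5 also matters for the scope of the proof, because its
assumptions do not follow from the hypotheses of the theorem. On the line,
take all $A_i=0$, give class~1 equally weighted components at $0$ and $1$,
and put class~2 at $11$. Then $d/2=5$, but a perturbation of size $1$ moves
a typical sample of class~1 from one component to the other. This example
violates the assumptions of step~5 and is covered by our proof.

\section{Related Work}
\label{sec:related}

The theorem is due to \citet{rw}, and theirs is the only earlier proof of it
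that we know. The decomposition into a clean point and noise, and the use of
the triangle inequality to obtain $d/2$, are already in their argument.

The work closest to our method is that of \citet{bc20,bc21}. They show that
kernel classifiers with rapidly decaying kernels become robust in the large
sample limit, by showing that distant training points receive negligible
weight throughout the attack region. Equation~\eqref{eq:average} exhibits
the Bayes-Optimal classifier as a kernel classifier with $\nu_1,\nu_2$ in
place of a training set, and we use the same contrast between near and far
points. Their results concern learning from samples of a fixed distribution,
whereas here the distribution changes with $\sigma$ and both classes have
full support. We need none of their sampling analysis.

The underlying estimate is classical. Bounding an exponential integral from
below by the contribution of one neighborhood is the easy half of Laplace's
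principle (see \citealt[section~4.3]{dz}). It is also well known that a
narrow Gaussian kernel imitates the nearest neighbor rule
(e.g.\ \citealt{graepel}), whose robustness up to half the class separation
is discussed by \citet{hw}. We claim neither idea. Our contribution is to
observe that this estimate replaces both the likelihood calculation and the
mixture assumptions in the MFA theorem.

Other papers study nearby questions. \citet{jm} analyze the robustness of
Bayes-Optimal classifiers in latent models as the ratio of ambient to latent
dimension grows, while our limit is in the noise. \citet{pal} construct
robust classifiers for data concentrated near a union of subspaces, whereas
here the classifier is prescribed. \citet{ellips} certify the Bayes rule for
one Gaussian per class in terms of its quadratic scores and inverse
covariances. Their certificate allows general covariances. Ours requires a
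common isotropic noise, but allows any clean distributions.

\section{Discussion}

The robustness of symmetric MFAs rests on two facts: the clean classes are
separated, and both are blurred by the same small Gaussian noise. The
flatness of the components, their spectra and their overlap within a class
play no part in the limit. By Theorem~2, the clean images could equally come
from a nonlinear generator. The MFA structure remains useful because it
makes the optimal classifier efficient to evaluate.

The noise level at which the guarantee begins does depend on the model,
through the mass of a small ball and the rank of $P$. We have not tried to
optimize this dependence.

\appendix

\section{Proofs}

\subsection{Proof of Theorem 1 -- \emph{Symmetric} MFA}
\label{apx:main}

{\bf Proof:} By symmetry, consider a sample $x=u+\sigma g$ of class~1, with
$u=\mu_i+A_iz$. Write $r=d/2-2\eps$ with $\eps>0$, and let
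$w=\nu_1(B(u,\eps))$. Then $w>0$, because $\mu_i+A_iz'\in B(u,\eps)$ for all
$z'$ in a neighborhood of $z$. Neither $w$ nor $g$ depends on $\sigma$, so
for every $u$ and $g$ the conditions
\begin{equation}
\label{eq:small}
\sigma\|g\|\le\eps\qquad\text{and}\qquad e^{-d\eps/(2\sigma^2)}<w
\end{equation}
hold for all small enough $\sigma$. Hence their probability tends to $1$.

Assume~\eqref{eq:small} and let $\|y-x\|\le r$, so that
$\|y-u\|\le d/2-\eps$. Every point of $B(u,\eps)$ is then at distance at
most $d/2$ from $y$, and every point of $S_2$ is at distance at least
$d/2+\eps$ from $y$. Since $\phi$ is decreasing, \eqref{eq:average} gives
\begin{equation}
\label{eq:chain}
p_2(y)\;\le\;\phi(d/2+\eps)\;\le\;e^{-d\eps/(2\sigma^2)}\,\phi(d/2)
\;<\;w\,\phi(d/2)\;\le\;p_1(y).
\end{equation}
Thus $x$ is $r$-robust. \eop

\subsection{Proof of Theorem 2 -- \emph{Symmetric} Noise}

{\bf Proof:} Let $x=u+\sigma g$ and $\|y-x\|\le D/2-2\eps$, and put
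$y'=u+P(y-u)$. Then
\[
\|y'-u\|\le\|y-x\|+\sigma\|Pg\|\le D/2-\eps .
\]
So all of $B(u,\eps)$ is within $D/2$ of $y'$, and all of $S_2$ is at least
$D/2+\eps$ away. The chain~\eqref{eq:chain}, with $y',D$ in place of $y,d$,
gives $p_2(y')<p_1(y')$.

For $v\in S_1\cup S_2$, the vector $y'-v$ is in the range of $P$, and $y-y'$
is orthogonal to that range. Therefore
$\|y-v\|^2=\|y-y'\|^2+\|y'-v\|^2$, and by~\eqref{eq:average},
\[
p_c(y)=e^{-\|y-y'\|^2/(2\sigma^2)}\,p_c(y'),\qquad c=1,2 .
\]
It follows that $p_2(y)<p_1(y)$. \eop

\subsection{Proof of Theorem 3 -- \emph{Asymmetric} GMM}

{\bf Proof:} We write $p(E)$ for the mass that a density $p$ gives to a set
$E$. For component $i$ of $p_1$, let $\mu_i$ be its mean and $e_i$ a unit
vector along which its variance is at most $\sigma^2$. Let $T$ be the union
of the slabs $\{y:|e_i^T(y-\mu_i)|\le\sqrt\sigma\}$. Chebyshev's inequality
gives $p_1(T^c)\le\sigma$. Also $q(T)\to0$, because the number of slabs is
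bounded and the marginals of $q$ along unit vectors have uniformly bounded
densities. On the set $R=\{p_1\ge p_2\}$ we have $q\le p_1/\alpha$, so
\[
q(R)\le q(T)+p_1(T^c)/\alpha\longrightarrow0 .
\]

Fix $M>0$. The masses $q(B(x,r))$ for $\|x\|\le M$ have a positive lower
bound. Hence, for small $\sigma$, none of these balls is contained in $R$,
and each contains a point where $p_2>p_1$. The second moment of $p_1$ is at
most a constant $C$ independent of $\sigma$, so the samples with $\|x\|>M$
have probability at most $C/M^2$. As $M$ is arbitrary, the first claim
follows.

If $p_2$ is fixed, then $p_2(T)\to0$ for the same reason as for $q$, and
\[
p_1(\{p_1\le p_2\})\le p_1(T^c)+p_2(T)\longrightarrow0 .
\]
So with probability tending to $1$ we have $p_1(x)>p_2(x)$, and
$p_2(y)>p_1(y)$ for some $y\in B(x,r)$. The segment from $x$ to $y$ then
meets the decision boundary. \eop

\end{document}
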